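\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\real}{\mathbb R}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\mainbox}[1]{\medskip\noindent\fbox{\parbox{.97\linewidth}{#1}}\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}

\title{Separation Between Loss Minimization and Value-Aware Learning\\ for Model-based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
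\maketitle

\begin{abstract}
A model class for reinforcement learning rarely contains the true dynamics, so the learner must decide which errors to accept. Value-aware model learning (VAML) judges errors by a class of value functions, and \citet{asadi2018equivalence} showed that Lipschitz value functions lead to the Wasserstein metric. We ask which loss, computed from observed transitions, minimizes this error, and we answer the question for every class of Lipschitz value functions. Among all ways of scoring a model against data, the best approximation factor is exactly the Euclidean distortion of the VAML norm, and kernel losses are optimal. For Wasserstein on a continuous domain the factor is infinite. In high dimension, every loss can be made to select a model with constant error from a small class that contains an almost perfect one. We then give an algorithm that weighs models against each other instead of scoring them separately. It attains the optimal factor of two at a dimension-free rate, even on adaptively collected data, and it yields a planning guarantee that is linear in the Wasserstein misspecification.
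\end{abstract}

\section{Introduction}

A model-based agent fits a transition model to its experience and then plans in it. When no available model is correct, the fitting criterion determines which mistakes the planner inherits. \citet{farahmand17} proposed to measure a model by the largest error it makes in the expectation of a value function from a class $\cF$. \citet{asadi2018equivalence} identified this VAML objective with the Wasserstein metric when $\cF$ consists of Lipschitz functions. They asked for algorithms that minimize it, and suggested adversarial training and entropic regularization.

The difficulty is that the objective involves the true next-state distribution, of which the agent typically sees one sample. Much later work has looked for a suitable objective to minimize in its place \citep{farahmand18,grimm20,dann26}; see \citet{zhu26} for a survey of the Wasserstein side. Particular candidates are known to be biased, including the sample Wasserstein distance \citep{bellemare17} and losses of the MuZero type \citep{jiang24,voelcker25}. These results leave open whether a better loss exists. To our knowledge, no earlier lower bound for this objective applies to all losses.

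Density estimation offers another approach. Given samples from one distribution and a finite class of candidates, tests built from pairs of candidates come within a factor of three of the best total variation error \citep{yatracos85,devroye01}. Tests that depend on the class have also been used in realizable model-based reinforcement learning \citep{sun19} and in adversarial training \citep{bai19}. \citet{bousquet19} lowered the factor to two by allowing outputs outside the class, which is optimal \citep{chan14}, and \citet{bousquet21} did so with a sample size that is optimal up to logarithms.

We show that such dependence on the class is necessary. We call a \emph{loss} any rule that ranks models using the data, where the order of two models does not depend on which class they were offered in. Our main result (Theorem~\ref{thm:main}) is that the best approximation factor of a loss equals the distance from the VAML norm to a Hilbert norm. Thus the case of linear value functions treated by \citet{farahmand17} is, up to equivalence of norms, the only case in which a loss has a finite factor. For Wasserstein in high dimension the failure is complete: the selected model has constant error even when the best error is arbitrarily small (Theorem~\ref{thm:high}).

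Finally, we give an online algorithm with factor two for every $\cF$ (Theorem~\ref{thm:alg}). It needs only one next state per query, and it leads to a guarantee for planning with a misspecified class. In the special case of total variation on a finite domain, it removes the extra logarithms from the bound of \citet{bousquet21}.

\section{Background}

\subsection{MDPs and Models}
An MDP has states $\cS$, actions $\cA$, a reward $R$, transition dynamics $T$ and a discount $\gamma\in[0,1)$. Throughout, $\cS$ is a compact metric space of diameter at most one. We write $\cX=\cS\times\cA$, and $T(x)$ for the next-state distribution at $x\in\cX$. A \emph{model} is any Markov kernel $M$ from $\cX$ to $\cS$. The learner is given a finite class $\cM$ of models, which need not contain $T$.

\subsection{Distance Between Distributions}
Let $\cF$ be a set of $1$-Lipschitz functions on $\cS$, not all constant. For a signed measure $\mu$ of total mass zero, write $\ip f\mu=\int f\,d\mu$ and define the seminorm
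$$\norm\mu:=\sup_{f\in\cF}|\ip f\mu|\ .$$
If $\cF$ contains every $1$-Lipschitz function, then $\norm{\mu_1-\mu_2}$ is the Wasserstein distance $W(\mu_1,\mu_2)$. Without changing the seminorm, we may assume that $\cF$ is closed, convex and symmetric, and that its members vanish at a fixed state. Then $\cF$ is compact in the uniform norm.

\begin{defn}
The \emph{value-aware error} of a model $M$ under a distribution $\nu$ on $\cX$ is
$$\err_\nu(M):=\Big(\int\norm{T(x)-M(x)}^2\,d\nu(x)\Big)^{1/2}.$$
We write $\OPT:=\min_{M\in\cM}\err_\nu(M)$.
\end{defn}
The square of $\err_\nu$ is the VAML objective.

\subsection{Euclidean Distortion}
\begin{defn}
The \emph{distortion} $c_2(\cF)$ is the infimum of all $c$ for which some continuous map $\phi$ from $\cS$ into a Hilbert space satisfies
\begin{equation}
\norm\mu\le\Big|\int\phi\,d\mu\Big|\le c\,\norm\mu
\label{eq:distortion}
\end{equation}
whenever $\mu$ is a difference of probability measures. It is infinite if there is no such $c$.
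\end{defn}

The distortion is one when $\cF$ is a Euclidean ball of linear functions of fixed features. For Wasserstein, suppose that $\cS$ contains a line segment of length $L$. Place equally spaced points $s_0,\dots,s_N$ along it, from one end to the other, and let $e_i=\delta_{s_i}-\delta_{s_{i-1}}$. Then $\norm{e_i}=L/N$, while $\norm{\sum_i\pm e_i}=L$ for every choice of signs. Averaging the square of \eqref{eq:distortion} over signs gives $L^2\le c^2L^2/N$. Since $N$ is arbitrary, $c_2(\cF)=\infty$.

We need a dual description of distortion. It is the factorization criterion of \citet{lindenstrauss68}, and we include its short proof.

\begin{lemma}
(Duality Lemma) If $0<c<c_2(\cF)$, there are finitely many finitely supported measures $a_i,b_j$ of mass zero such that
$$\sum_ia_i\otimes a_i=\sum_jb_j\otimes b_j\qquad\text{and}\qquad\sum_i\norm{a_i}^2>c^2\sum_j\norm{b_j}^2\ .$$
\label{lem:dual}
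\end{lemma}
\begin{proof}
Suppose there are none. Let $V$ be the space of finitely supported measures of mass zero. On the span of $\{v\otimes v:v\in V\}$ define
$$p(\Sigma)=\inf\Big\{c^2\sum_j\norm{b_j}^2-\sum_i\norm{a_i}^2\ :\ \Sigma=\sum_jb_j\otimes b_j-\sum_ia_i\otimes a_i\Big\}.$$
By assumption $p(0)=0$. Joining a representation of $\Sigma$ to a fixed representation of $-\Sigma$ shows that $p(\Sigma)>-\infty$. So $p$ is finite and sublinear, and the Hahn--Banach theorem gives a linear functional $\Theta\le p$. Evaluating it at $\pm v\otimes v$ yields
$$\norm v^2\le\Theta(v\otimes v)\le c^2\norm v^2\ .$$
This nonnegative quadratic form defines a Hilbert space after taking a quotient and completing. Let $\phi(s)$ be the image of $\delta_s-\delta_{s_0}$, for a fixed $s_0$. Then $\phi$ is $c$-Lipschitz and \eqref{eq:distortion} holds on $V$. It extends to all differences of probability measures, because finitely supported distributions are dense under $W$. Hence $c_2(\cF)\le c$, a contradiction.
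\end{proof}

\section{Loss Functions for Model Learning}

A dataset consists of $n$ independent transitions $(x_t,y_t)$, with $x_t\sim\nu$ and $y_t\sim T(x_t)$.

\begin{defn}
A \emph{loss} is a measurable rule that maps a dataset and an independent random seed to a strict total order $\prec$ on all models. Given a class $\cM$, it selects the first member $\widehat M$ of $\cM$ in this order.
\end{defn}

Every numerical function of a model and a dataset is a loss, once ties are broken in a fixed way. It need not be a sum over transitions, and it need not be computable. Examples include likelihood, the empirical Wasserstein distance, its entropic regularizations, and adversarial objectives whose critic class is fixed in advance. A loss may use regularization, held-out data, and the value function of the model being scored. It may not consult the other members of $\cM$.

\begin{defn}
A loss has \emph{factor} $c$ if for every $\eta>0$ and every integer $k$ there is a sample size $n$ with the following property. For all $T$, $\nu$ and $\cM$ with $|\cM|\le k$,
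$$\Pr\big(\err_\nu(\widehat M)\le c\cdot\OPT+\eta\big)\ge3/4\ .$$
\end{defn}

Given a feature map $\phi$, the \emph{kernel loss} of $M$ is
$$\frac1n\sum_{t=1}^n\Big|\phi(y_t)-\int\phi\,dM(x_t)\Big|^2\ .$$
This is a kernel score \citep{gneiting07}, and it is the loss that \citet{farahmand17} obtain for linear value functions. Its analysis is standard.

\begin{lemma}
(Kernel Lemma) If $\phi$ satisfies \eqref{eq:distortion}, the kernel loss has factor $c$.
\label{lem:kernel}
\end{lemma}
\begin{proof}
Each summand lies in $[0,c^2]$. Its mean is $\int|\int\phi\,d(T(x)-M(x))|^2d\nu(x)$ plus a variance term that does not depend on $M$. By Hoeffding's inequality, a union bound and \eqref{eq:distortion}, with probability at least $1-\delta$,
\[\err_\nu(\widehat M)^2\le c^2\,\OPT^2+c^2\sqrt{2\ln(2|\cM|/\delta)/n}\ .\qedhere\]
\end{proof}

\section{Equivalence Between Optimal Losses and Kernel Losses}

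We now show that no loss improves on Lemma~\ref{lem:kernel}. The obstruction is a cycle, as in Condorcet's voting paradox. We construct three random models and one dataset such that, within each consecutive pair, the data look as though the first model were much the better one. No order can agree with all three comparisons.

We start at a single state-action pair. Let $Y$ be a finite set of outcomes and let $u\in\real^Y$ be the uniform distribution. Consider vectors $v\in\real^Y$ whose entries sum to zero and are at most $1/(2|Y|)$ in absolute value. Let $\alpha$ and $\beta$ be finite nonzero measures on pairs $(v,v')$ of such vectors. We call them \emph{balanced} if each is invariant under swapping $v$ and $v'$, and
\begin{equation}
\int g(v)\,(v'-v)\,d\alpha=\int g(v)\,(v'-v)\,d\beta
\label{eq:drift}
\end{equation}
for every bounded measurable function $g$. In the language of \citet{stein86}, they are two exchangeable pairs with the same drift.

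Fix $h\in(0,1]$, and put $\lambda=\alpha+\beta$ and $Z=3(1+h)|\lambda|$, where $|\lambda|$ is the total mass. Draw a triple of vectors from the following mixture, with all weights divided by $Z$:
\begin{center}
\begin{tabular}{lcccccc}
\toprule
triple & $(v,v',v)$ & $(v,v',v')$ & $(v,v,v)$ & $(v,v',0)$ & $(v',0,0)$ & $(0,v,0)$\\
weight & $2\alpha$ & $2\beta$ & $\lambda$ & $h\lambda$ & $h\lambda$ & $h\lambda$\\
\bottomrule
\end{tabular}
\end{center}
Apply $v\mapsto u+hv$ to each entry, and call the three resulting distributions $(G,B,P)$. They are the good prediction, the bad prediction and the truth. For any seminorm and $p\ge1$, the table and the symmetry of $\lambda$ give
\begin{equation}
\begin{aligned}
\E\norm{G-P}^p&=\frac{2h^p}Z\Big(\int\norm{v'-v}^pd\beta+h\int\norm v^pd\lambda\Big),\\
\E\norm{B-P}^p&=\frac{2h^p}Z\Big(\int\norm{v'-v}^pd\alpha+h\int\norm v^pd\lambda\Big).
\end{aligned}
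\label{eq:errors}
\end{equation}

\begin{lemma}
(Cycle Lemma) Let $\alpha,\beta$ be balanced, and draw $y\sim P$. There are random distributions $X_0,X_1,X_2$ on $Y$ and a random outcome $\tilde y$ such that, for each $j\in\mathbb Z_3$, the triple $(X_j,X_{j+1},\tilde y)$ has the same law as $(G,B,y)$.
\label{lem:cycle}
\end{lemma}
\begin{proof}
Draw a triple and an outcome from the following mixture, whose total weight is $Z/3$:
\begin{center}
\begin{tabular}{lccc}
\toprule
triple & $(v,v',v)$ & $(v,v',0)$ & $(v,v',0)$\\
law of $\tilde y$ & $u+hv$ & $u-(v'-v)$ & $u+(v'-v)$\\
weight & $\lambda$ & $h\alpha$ & $h\beta$\\
\bottomrule
\end{tabular}
\end{center}
The bound on the entries of $v$ and $v'$ makes all three laws probability vectors. Rotate the triple by a uniformly random cyclic shift, and apply $v\mapsto u+hv$ to obtain $(X_0,X_1,X_2)$. The law of $(X_j,X_{j+1},\tilde y)$ then does not depend on $j$.

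A bounded test function of two predictions and an outcome can be written as a vector $g(v,v')\in\real^Y$. Let $\Gamma=g(v,v')+g(v',0)+g(0,v)$. Then $Z$ times the expectation of the test at $(X_0,X_1,\tilde y)$ is
$$\int\ip{g(v,v')+g(v',v)+g(v,v)}{u+hv}\,d\lambda+h\int\ip\Gamma u\,d\lambda+h\int\ip\Gamma{v'-v}\,d(\beta-\alpha)\ .$$
In the last integral, the term $g(0,v)$ contributes zero by \eqref{eq:drift}. So does $g(v',0)$, after swapping $v$ and $v'$. The same swap turns $\ip{g(v',v)}{u+hv}$ into $\ip{g(v,v')}{u+hv'}$ in the first integral. Next,
\begin{align*}
&\int\ip{g(v,v')}{2u+hv+hv'}\,d\lambda+h\int\ip{g(v,v')}{v'-v}\,d(\beta-\alpha)\\
&\qquad=2\int\ip{g(v,v')}{u+hv}\,d\alpha+2\int\ip{g(v,v')}{u+hv'}\,d\beta\ .
\end{align*}
These two terms are the contributions of the first two columns in the table for $(G,B,P)$. The remaining terms, $\int\ip{g(v,v)}{u+hv}\,d\lambda$ and $h\int\ip\Gamma u\,d\lambda$, are the contributions of its other four columns. So every test has the same expectation under the two laws.
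\end{proof}

The next lemma bounds how often an order can agree with $r$ cycles at once. Its proof is the rank argument for the Sperner capacity of the cyclic triangle \citep{calderbank93,blokhuis93}.

\begin{lemma}
(Ranking Lemma) Let $(M_w)_{w\in\mathbb Z_3^r}$ be random models and let $\mathcal D$ be a random dataset. Suppose that the joint law of $(M_{w+\sigma})_{\sigma\in\{0,1\}^r}$ and $\mathcal D$ does not depend on $w$. Then for every loss,
$$\Pr\big(M_0\prec M_\sigma\text{ for all nonzero }\sigma\in\{0,1\}^r\big)\le(2/3)^r\ .$$
\label{lem:rank}
\end{lemma}
\begin{proof}
Call $w$ a winner if $M_w\prec M_{w+\sigma}$ for all nonzero $\sigma\in\{0,1\}^r$. Every $w$ is equally likely to be a winner, so it suffices to show that there are never more than $2^r$ winners.

Over the field $\mathbb Z_3$, let $p_w(z)=\prod_{j=1}^r(z_j-w_j+1)$. Then $p_w(w)=1$, and $p_w(z)\ne0$ only if $z-w\in\{0,1\}^r$. List the winners in the order of their models. If $w\ne w'$ are winners and $p_w(w')\ne0$, then $M_w\prec M_{w'}$, so $w'$ is listed after $w$. The matrix $(p_w(w'))$ over the winners is therefore triangular with unit diagonal. Their polynomials are linearly independent and multilinear, and multilinear polynomials form a space of dimension $2^r$.
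\end{proof}

We can now prove the main result.

\mainbox{%
\begin{theorem}
Suppose that $\cX$ is infinite. For every value class $\cF$, the infimum of the factors of all losses is exactly $c_2(\cF)$, and kernel losses achieve this infimum. No loss has a factor below $c_2(\cF)$, even on classes of two models.
\label{thm:main}
\end{theorem}}

\begin{proof}
Lemma~\ref{lem:kernel} gives the upper bound. For the lower bound fix $0<c<c_2(\cF)$, and take $a_i,b_j$ from Lemma~\ref{lem:dual}, discarding any that are zero. They are supported on a finite set $Y\subseteq\cS$.

We first turn them into balanced measures. Let $D\ge1$ be the rank of $\Sigma=\sum_ia_ia_i^\top=\sum_jb_jb_j^\top$, and write $\Sigma=LL^\top$ with $L:\real^D\to\real^Y$ injective. The range of $L$ is the span of the $a_i$, and also of the $b_j$. So $a_i=L\tilde a_i$ and $b_j=L\tilde b_j$, where
$$\sum_i\tilde a_i\tilde a_i^\top=\sum_j\tilde b_j\tilde b_j^\top=I_D\ .$$
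After scaling all $a_i$ and $b_j$ by a common factor, $L$ maps unit vectors to vectors with entries at most $1/(2|Y|)$ in absolute value. Let $U$ be uniform on the unit sphere of $\real^D$, and let $H_aU=U-2\ip aUa/|a|^2$ denote reflection along $a$. Define
$$\alpha=\sum_i|\tilde a_i|^2\,\mathrm{Law}(LU,LH_{\tilde a_i}U),\qquad\beta=\sum_j|\tilde b_j|^2\,\mathrm{Law}(LU,LH_{\tilde b_j}U)\ .$$
A reflection is an involution that preserves the law of $U$, so both measures are invariant under swapping. They satisfy \eqref{eq:drift} because
$$\sum_i|\tilde a_i|^2(H_{\tilde a_i}U-U)=-2U=\sum_j|\tilde b_j|^2(H_{\tilde b_j}U-U)\ .$$
Since $\E\ip aU^2=|a|^2/D$, we also have
$$\int\norm{v'-v}^2d\alpha=\frac4D\sum_i\norm{a_i}^2>\frac{4c^2}D\sum_j\norm{b_j}^2=c^2\int\norm{v'-v}^2d\beta\ .$$
By \eqref{eq:errors} we can therefore fix $h>0$, and then $\eta>0$, such that
\begin{equation}
\big(\E\norm{B-P}^2\big)^{1/2}>c\,\big(\E\norm{G-P}^2\big)^{1/2}+\eta\ .
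\label{eq:gap}
\end{equation}

Now fix any loss and any $n$. Let $\nu$ be uniform on $N$ points of $\cX$. At each point draw an independent copy of $(G,B,P)$, and use these to define two models $M_G,M_B$ and the dynamics $T$. Elsewhere let all three equal $u$. By \eqref{eq:gap} and the law of large numbers, the event
$$\mathcal E=\{\err_\nu(M_B)>c\cdot\err_\nu(M_G)+\eta\}$$
has probability tending to one as $N\to\infty$. The same is true of the events that $M_G\ne M_B$ and that $x_1,\dots,x_n$ are distinct.

Given that the $x_t$ are distinct, we can generate the data by drawing one outcome at each of the $N$ points and revealing those at $x_1,\dots,x_n$. Apply Lemma~\ref{lem:cycle} independently at each point. This produces three models and one dataset such that each consecutive pair of models, together with the dataset, has the conditional law of $(M_G,M_B,\text{data})$. By Lemma~\ref{lem:rank} with $r=1$, the conditional probability of $M_G\prec M_B$ is at most $2/3$.

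For large $N$, some instance in $\mathcal E$ therefore has $M_G$ selected with probability less than $3/4$. In that instance, selecting $M_B$ gives error greater than $c\cdot\OPT+\eta$. Since $\eta$ does not depend on $n$, the loss does not have factor $c$.
\end{proof}

Combining the theorem with the calculation in Section~2.3 gives the following.

\begin{corollary}
If $\cS$ contains a line segment, no loss has a finite factor for the Wasserstein error.
\end{corollary}

\section{Wasserstein in High Dimension}

The instances above vary irregularly with $x$, and both of their errors may be small. One might hope that a loss still works for Lipschitz dynamics, or that it at least returns a good model whenever $\OPT$ is tiny. Neither is true in high dimension. In the next result the dynamics do not depend on $x$ at all, so the learner has $n$ samples from a single distribution.

\mainbox{%
\begin{theorem}
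For all integers $n,r\ge1$ and all $\epsilon,\eta\in(0,1)$ there is a finite set $\cS\subset\real^d$ of Euclidean diameter at most one, with $d\le\mathrm{poly}(r/\epsilon)\log(2n/\eta)$, such that the following holds. For every loss there are dynamics $T$ and a class of at most $2^r$ models, all independent of $x$, for which:
\begin{enumerate}
\item one model $M^*$ has $W(T,M^*)\le\epsilon$;
\item every other model $M$ has $W(T,M)\ge1/8$;
\item from $n$ transitions, the loss selects $M^*$ with probability at most $(2/3)^r+\eta$.
\end{enumerate}
\label{thm:high}
\end{theorem}}

\begin{proof}
We build a cycle for one coin, take many independent copies, and choose a metric that magnifies the gap between the two errors.

\emph{One coin.} Let $Y=\{-1,1\}$, $m=\lceil2r/\epsilon^2\rceil\ge2$ and $h=1/m^2$. Identify $\theta\in[0,1]$ with the vector $\theta(\delta_1-\delta_{-1})/4$. Let $\alpha$ put mass one on each of the $2m$ ordered pairs of neighbors in $\{0,1/m,\dots,1\}$. Let $\beta$ put mass $1/m$ on each of $(0,1)$ and $(1,0)$. Under both measures the total drift is $1/m$ at $0$, $-1/m$ at $1$, and zero elsewhere, so they are balanced. Moreover
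$$\int|\theta'-\theta|\,d\alpha=2,\qquad\int|\theta'-\theta|\,d\beta=\frac2m,\qquad|\lambda|\le3m,\qquad h\int\theta\,d\lambda\le\frac3{2m}\ .$$
Identify $G,B,P$ with their means, which lie in $[0,1]$. Equation~\eqref{eq:errors}, with $p=1$ and the absolute mean as the seminorm, gives
$$\Delta:=\E|B-P|\ge\frac1{9m^3},\qquad\E|G-P|\le\frac{2\Delta}m\ .$$

\emph{The state space.} Let $N=\lceil n^2/\eta\rceil$ and $k=\lceil160(m/\Delta)^2\ln(4Nr/\eta)\rceil$, so that $k\Delta^2\ge640$. A state $(\ell,y)$ consists of a label $\ell\in[N]$ and $r$ blocks of $k$ signs, $y\in\{-1,1\}^{r\times k}$. With $\mathrm{Ham}$ denoting Hamming distance, define
$$\rho\big((\ell,y),(\ell',y')\big)^2=1-\mathbf 1\{\ell=\ell'\}\exp\Big(-\frac{\mathrm{Ham}(y,y')}{k\Delta}\Big)\ .$$
The subtracted term is a Gaussian kernel within each label. It is thus positive definite, and $\rho$ is a Euclidean metric of diameter at most one. By \citet{johnson84}, any $Q$ points in a Euclidean space embed in dimension $O(\log Q)$ with distortion at most two. We may therefore realize the states in $\real^d$, with $d=O(rk+\log N)$, so that all distances lie between $\rho/2$ and $\rho$. This $d$ satisfies the stated bound.

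\emph{The models.} For an array $z$ of means indexed by $[N]\times[r]\times[k]$, let $\mu_z$ draw $\ell$ uniformly and then draw independent signs $y_{ji}$ with means $z_{\ell ji}$. Fill three arrays $G,B,P$ with independent copies of the triple above. Set $T=\mu_P$. For $\sigma\in\{0,1\}^r$, let $M_\sigma$ use the means $G$ in the blocks with $\sigma_j=0$ and the means $B$ in the other blocks. Set $M^*=M_0$.

Let $\mathcal E$ be the event that, for all $\ell$ and $j$,
$$\sum_i|G_{\ell ji}-P_{\ell ji}|\le\frac{3k\Delta}m\qquad\text{and}\qquad\sum_i|B_{\ell ji}-P_{\ell ji}|\ge\frac{k\Delta}2\ .$$
By Hoeffding's inequality, $\Pr(\mathcal E^c)\le2Nr\exp(-2k\Delta^2/m^2)\le\eta/2$.

\emph{Their errors.} Assume $\mathcal E$. Couple $T$ and $M^*$ by using the same label and coupling each sign optimally. The expected Hamming distance is at most $3rk\Delta/(2m)$. By $1-e^{-t}\le t$ and Jensen's inequality,
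$$W(T,M^*)\le\sqrt{3r/(2m)}\le\epsilon\ .$$
If $\sigma_j=1$, consider the statistic
$$\Xi(\ell,y)=\sum_i\mathrm{sign}(B_{\ell ji}-P_{\ell ji})\,(y_{ji}-P_{\ell ji})\ .$$
Given $\ell$, it has mean zero under $T$, mean at least $k\Delta/2$ under $M_\sigma$, and variance at most $k$ under both. By Chebyshev's inequality, $T$ gives probability at least $0.9$ to $\{\Xi\le k\Delta/8\}$, and $M_\sigma$ gives probability at least $0.9$ to $\{\Xi\ge3k\Delta/8\}$. Two states, one from each set, either have different labels or differ in at least $k\Delta/8$ signs. Their distance is at least $\frac12(1-e^{-1/8})^{1/2}>1/6$. Every coupling puts mass at least $0.8$ on such pairs, so $W(T,M_\sigma)\ge0.8/6>1/8$.

\emph{The selection.} The $n$ observed labels are distinct except with probability $\eta/2$. Given that they are distinct, we can generate the data by drawing one sign for each $(\ell,j,i)$ and revealing the signs at the sampled labels. Apply Lemma~\ref{lem:cycle} independently at each $(\ell,j,i)$. For $w\in\mathbb Z_3^r$, let $\widetilde M_w$ use the means of $X_{w_j}$ in block $j$. For every $w$, the models $(\widetilde M_{w+\sigma})_\sigma$ and the revealed outcomes have the same joint law as $(M_\sigma)_\sigma$ and the data, given distinct labels. Lemma~\ref{lem:rank} now gives
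$$\Pr(\widehat M=M^*\text{ and }\mathcal E)\le(2/3)^r+\eta/2\ .$$
Conditioning on $\mathcal E$ increases this probability by at most $\Pr(\mathcal E^c)\le\eta/2$. Hence some instance in $\mathcal E$ has all three properties.
\end{proof}

This error matters to a planner. Add a state at distance one from the others, and a second action that leads to it under $T$ and under every model. The proof is unaffected. Given $M\ne M^*$, take a $1$-Lipschitz $f$ with $\ip f{M-T}\ge1/8$. Use $f$ as the reward on the old states, and $\ip f{M+T}/2$ as the reward on the new one. The policy that is optimal in $M$ never takes the new action, and it loses at least $\gamma/(16(1-\gamma))$ under $T$.

\section{Value-Aware Model Learning Without a Loss}

We now give an algorithm that is not subject to these lower bounds. It works online. In round $t$ it announces a model $\widehat T_t$. A distribution $\nu_t$ on $\cX$ is chosen, with arbitrary dependence on the past, and the algorithm observes $x_t\sim\nu_t$ and $y_t\sim T(x_t)$.

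Each candidate model bets against the announced prediction, using the value function on which the two disagree most. We choose the prediction so that the bettors cannot gain in total, whatever the next state is. This is the principle of defensive forecasting \citep{vovk05}, and the duality behind it is close to that used by \citet{bousquet19}. The required prediction is a barycenter of the candidates.

\begin{lemma}
(Barycenter Lemma) Take finitely many distributions $\mu_i$ on $\cS$, weights $w_i\ge0$, and continuous functions $\psi_i:[0,1]\to[0,\infty)$ with antiderivatives $\Psi_i$. The function $q\mapsto\sum_iw_i\Psi_i(\norm{\mu_i-q})$ has a minimizer over distributions on $\cS$. For any minimizer $q$, with $D_i=\norm{\mu_i-q}$, there are $f_i\in\cF$ such that $\ip{f_i}{\mu_i-q}=D_i$ and
$$\sum_iw_i\,\psi_i(D_i)\,\ip{f_i}{\delta_y-q}\le0\qquad\text{for all }y\in\cS\ .$$
\label{lem:bary}
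\end{lemma}
\begin{proof}
A minimizer exists because the objective is continuous and the set of distributions is compact under $W$. Let $\lambda_i=w_i\psi_i(D_i)$. For another distribution $q'$, let $D_i'=\norm{\mu_i-q'}$, and compare $q$ with $q+\tau(q'-q)$ for $\tau\in(0,1]$. The seminorm is convex and $\Psi_i$ is nondecreasing, so
$$0\le\sum_iw_i\big[\Psi_i\big(D_i+\tau(D_i'-D_i)\big)-\Psi_i(D_i)\big]\ .$$
Dividing by $\tau$ and letting $\tau\to0$ shows that $q$ also minimizes
$$q'\mapsto\sum_i\lambda_i\norm{\mu_i-q'}=\max_{(f_i)}\sum_i\lambda_i\ip{f_i}{\mu_i-q'}\ .$$
The payoff on the right is continuous and affine in each argument, and both domains are compact and convex. By the minimax theorem, $q$ forms a saddle point with some $(f_i)$. Optimality of $(f_i)$ against $q$ gives $\ip{f_i}{\mu_i-q}=D_i$ whenever $\lambda_i>0$. Optimality of $q$ against $(f_i)$, compared with $q'=\delta_y$, gives the stated inequality. When $\lambda_i=0$, replace $f_i$ by any function that attains $D_i$.
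\end{proof}

Fix the number of rounds $n$ and a confidence level $\delta\in(0,1)$. Set
$$J=\lceil\log_2(2\sqrt n)\rceil,\qquad\Lambda_1=\ln\frac{4|\cM|^2}\delta,\qquad\Lambda_2=\ln\frac{4|\cM|^2J^2}\delta\ .$$
There is one bettor $(M,j)$ for each $M\in\cM$ and $0\le j\le J$. Its stake at distance $D$ is
$$\psi_0(D)=\min\Big\{\frac12,\sqrt{\frac{\Lambda_1}{2n}}\Big\},\qquad\psi_j(D)=2^{-j}D\quad(j\ge1)\ .$$
All choices in Algorithm~\ref{alg:bary} are made measurably, which is possible because they solve continuous problems over compact metric spaces.

\begin{algorithm}[t]
\caption{Barycenter model learning}
\label{alg:bary}
\begin{algorithmic}
\STATE {\bfseries Input:} model class $\cM$, value class $\cF$, $n$, $\delta$
\STATE $w_{M,0}\leftarrow1/(2|\cM|)$, and $w_{M,j}\leftarrow1/(2|\cM|J)$ for $j\ge1$
\FOR{$t=1,\dots,n$}
\STATE announce $\widehat T_t(x)\in\arg\min_q\sum_{M,j}w_{M,j}\,\Psi_j\big(\norm{M(x)-q}\big)$ for $x\in\cX$
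\STATE observe $x_t$, and take $D_{M,j}$ and $f_{M,j}$ from Lemma~\ref{lem:bary} at $q=\widehat T_t(x_t)$
\STATE observe $y_t$
\STATE $w_{M,j}\leftarrow w_{M,j}\big(1+\psi_j(D_{M,j})\,\ip{f_{M,j}}{\delta_{y_t}-q}\big)$ for all $M,j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For two sequences of models and $p\in\{1,2\}$, write
$$d_p(M,M')=\Big(\frac1n\sum_{t=1}^n\int\norm{M_t(x)-M_t'(x)}^p\,d\nu_t(x)\Big)^{1/p},$$
where a single model is read as a constant sequence.

\mainbox{%
\begin{theorem}
For every $\cF$ and every $T$, with probability at least $1-\delta$, Algorithm~\ref{alg:bary} satisfies, for both $p=1$ and $p=2$,
$$d_p(T,\widehat T)\le2\min_{M\in\cM}d_p(T,M)+3\sqrt{\Lambda_p/n}\ .$$
If $\nu_t=\nu$ for all $t$, then on the same event the average model $\overline T=\frac1n\sum_t\widehat T_t$ satisfies
$$\err_\nu(\overline T)\le2\cdot\OPT+3\sqrt{\Lambda_2/n}\ .$$
\label{thm:alg}
\end{theorem}}

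\begin{proof}
We prove that, with probability at least $1-\delta$,
\begin{equation}
d_p(M,\widehat T)\le d_p(M,T)+3\sqrt{\Lambda_p/n}\qquad\text{for all }M\in\cM,\ p\in\{1,2\}\ .
\label{eq:dominate}
\end{equation}
The first claim then follows from the triangle inequality, and the second from convexity.

Stakes lie in $[0,1/2]$ and $|\ip f{\delta_y-q}|\le1$, so all weights stay positive. By Lemma~\ref{lem:bary} their sum never increases, so it stays at most one.

Fix a bettor $(M,j)$ with initial weight $w$, and let $1+g_t$ be its multiplier in round $t$. Then $\prod_t(1+g_t)\le1/w$. Write
$$D_t(x)=\norm{M(x)-\widehat T_t(x)},\qquad e(x)=\norm{M(x)-T(x)}\ .$$
Given the past and $x_t=x$, the mean of $\ip f{\delta_{y_t}-q}$ is
$$\ip f{M(x)-q}-\ip f{M(x)-T(x)}\ge D_t(x)-e(x)\ .$$
For $g\ge-1/2$ we have $(1+g)^{-1}\le1-g+2g^2$. Therefore
$$\E\big[(1+g_t)^{-1}\mid\text{past}\big]\le\exp(-\zeta_t),\qquad\zeta_t:=\int\big[\psi_j(D_t)(D_t-e)-2\psi_j(D_t)^2\big]\,d\nu_t\ .$$
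Each $\zeta_t$ is determined by the past, so $\prod_t\exp(\zeta_t)/(1+g_t)$ has mean at most one. By Markov's inequality it is at most $1/(\delta w)$, except with probability $\delta w$. The initial weights sum to one. So with probability at least $1-\delta$, every bettor satisfies
\begin{equation}
\sum_t\int\psi_j(D_t)(D_t-e)\,d\nu_t\le2\sum_t\int\psi_j(D_t)^2\,d\nu_t+\ln\frac1{\delta w^2}\ .
\label{eq:bet}
\end{equation}
The last term equals $\Lambda_1$ for $j=0$ and $\Lambda_2$ for $j\ge1$.

Consider $p=1$. If $\Lambda_1>n/2$, then \eqref{eq:dominate} is trivial. Otherwise, \eqref{eq:bet} with $j=0$ gives
$$d_1(M,\widehat T)-d_1(M,T)\le2\psi_0+\frac{\Lambda_1}{n\psi_0}=\sqrt{8\Lambda_1/n}\ .$$

Consider $p=2$, and let $a=\sqrt n\,d_2(M,\widehat T)$ and $b=\sqrt n\,d_2(M,T)$. We may assume $a>3\sqrt{\Lambda_2}$. Since $a\le\sqrt n$ and $\Lambda_2>1$, some $j\in\{1,\dots,J\}$ has $2^{-j}a\in[\frac12\sqrt{\Lambda_2},\sqrt{\Lambda_2}]$. For this $j$, \eqref{eq:bet} and the Cauchy--Schwarz inequality give $2^{-j}(a^2-ab)\le2(2^{-j}a)^2+\Lambda_2$. Hence
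\[a-b\le2\cdot2^{-j}a+\frac{\Lambda_2}{2^{-j}a}\le3\sqrt{\Lambda_2}\ .\qedhere\]
\end{proof}

When $\cS$ is finite with the discrete metric, $W$ is total variation. If $\nu$ is also a point mass, the bound for $p=1$ shows that $O(\log(|\cM|/\delta)/\eta^2)$ samples give error $2\cdot\OPT+\eta$. This is the bound of \citet{bousquet21} without its additional logarithmic factors. In the same setting, no algorithm has a factor below two with a sample size independent of $|\cS|$ \citep{chan14,bousquet19}. So the constant in Theorem~\ref{thm:alg} cannot be improved.

We close with the consequence for planning, in the protocol of \citet{ross12}. Let $\cA$ be finite and let $\cF$ be all $1$-Lipschitz functions. Suppose that $R$ is $K_R$-Lipschitz in the state, and that each model in $\cM$ is $K$-Lipschitz in the state under $W$, with $\gamma K<1$. Any $K$-Lipschitz model then has an optimal value function that is $C$-Lipschitz, where $C=K_R/(1-\gamma K)$ \citep{asadi2018equivalence,asadi2018lipschitz}. We assume nothing about $T$.

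Let $\mathcal J(\pi)$ be the true return of a policy from a fixed initial distribution, and let $\omega^\pi$ be its normalized discounted state-action occupancy. The agent can sample from $\omega^\pi$ by running $\pi$ for a geometric number of steps. It can also sample transitions from an exploration distribution $\nu$. Write $\kappa_\pi=\norm{d\omega^\pi/d\nu}_\infty\ge1$.

In round $t$, the agent forms the mixture $\overline M_t=\sum_Mp_t(M)\,M$, where
$$p_t(M)\propto\exp\Big(-\sqrt{8\ln|\cM|/n}\ \sum_{\tau<t}W\big(M(x_\tau),\widehat T_\tau(x_\tau)\big)\Big)\ .$$
It computes an optimal policy $\pi_t$ for $\overline M_t$, and runs one round of Algorithm~\ref{alg:bary} with $\nu_t=(\nu+\omega^{\pi_t})/2$.

\begin{corollary}
With probability at least $1-2\delta$, every policy $\pi$ satisfies
$$\mathcal J(\pi)-\frac1n\sum_{t=1}^n\mathcal J(\pi_t)\le\frac{2\gamma C\kappa_\pi}{1-\gamma}\Big(3\min_{M\in\cM}d_1(T,M)+8\sqrt{\Lambda_1/n}\Big)\ .$$
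\end{corollary}
\begin{proof}
By convexity of $W$, the mixture $\overline M_t$ is $K$-Lipschitz, so its optimal value function $V_t$ is $C$-Lipschitz. Telescoping under the true dynamics and using the Bellman equation of $\overline M_t$ gives
$$\mathcal J(\pi)-\E V_t(s_0)\le\frac\gamma{1-\gamma}\int\ip{V_t}{T(x)-\overline M_t(x)}\,d\omega^\pi(x)\ ,$$
with equality for $\pi=\pi_t$. Subtract the two relations and use $\omega^\pi+\omega^{\pi_t}\le2\kappa_\pi\nu_t$. After averaging over $t$, it remains to bound $d_1(T,\overline M)$ by the expression in parentheses.

For losses in $[0,1]$, exponential weights with this step size has regret at most $\sqrt{n\ln|\cM|/2}$ \citep[Theorem~2.2]{cesa06}. The regret of one round against a fixed $M$ lies in $[-1,1]$. By the Azuma--Hoeffding inequality, replacing $x_t$ by an integral over $\nu_t$ adds at most $\sqrt{2n\ln(|\cM|/\delta)}$, for all $M$ with probability at least $1-\delta$. By convexity,
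$$d_1(\overline M,\widehat T)\le d_1(M,\widehat T)+2\sqrt{\Lambda_1/n}\qquad\text{for all }M\in\cM\ ,$$
where we used $\ln|\cM|\le\Lambda_1/2$. The triangle inequality gives
$$d_1(T,\overline M)\le d_1(T,M)+2d_1(M,\widehat T)+2\sqrt{\Lambda_1/n}\ ,$$
and \eqref{eq:dominate} completes the proof.
\end{proof}

The likelihood-based guarantee of \citet{ross12} scales with the square root of the KL misspecification. That quantity is infinite when a deterministic model is slightly wrong, whereas the bound above is proportional to the distance by which the model misses.

\section{Conclusion and Future Work}

We determined how well any loss can minimize the value-aware error. The answer is the Euclidean distortion of the VAML norm, so kernel losses are optimal, and no loss has a finite factor for Wasserstein on a continuous domain. The objective itself remains learnable. Letting the candidate models supply the tests gives the optimal factor of two, with a sample size that is logarithmic in the size of the class.

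Two questions remain open. Our lower bounds concern the error over the whole class $\cF$, which matches the case where the reward is chosen after the model. They do not exclude a loss that finds a good policy for one reward known in advance. Also, Algorithm~\ref{alg:bary} keeps weights for every model and solves a barycenter problem at each query. It would be useful to know whether its guarantee can be obtained efficiently for large parametric classes.

\end{document}
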